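# Minimax Rates for Parallel Stochastic Optimization with Prox Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel training is limited by which workers can see which results, and when. We determine the minimax error of Lipschitz convex stochastic optimization with a prox oracle under every such pattern, up to logarithmic factors, when samples may be queried repeatedly. The error is $\tilde\Theta(LB/\rho)$, where $L$ is the Lipschitz constant, $B$ is the radius of the domain, and $\rho$ is a combinatorial parameter of the communication pattern. It is attained by tiered accelerated combining (`TAC`), which mixes stale models with weights inversely proportional to their age. For $M$ machines, $T$ rounds and $K$ queries per round, the error is $LB/(T\sqrt K)+LB/\sqrt{MKT}$ up to a factor $O(\sqrt{\log 2M})$. This closes a gap left open by Woodworth, Wang, Smith, McMahan and Srebro (2018). We also answer their question of whether repeated queries are more powerful than purely stochastic ones: for smooth losses they are, by a polynomial factor.

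---

Machine learning models are commonly trained by many workers that exchange information only occasionally. The graph oracle model [1] describes any such system by a directed acyclic graph, in which each node accesses one sample and may use the answers obtained by its ancestors. For non-smooth losses, such as the hinge loss, a natural form of access is the *prox oracle*, which minimizes one sample loss plus a quadratic.

For this oracle, [1] found the optimal error of sequential, synchronous and delayed computation. The case of *intermittent communication*, which underlies federated learning, was left open. For non-smooth losses, the bounds obtained there are

$$\frac{LB}{KT}+\frac{LB}{\sqrt{MKT}}\ \lesssim\ \text{minimax error}\ \lesssim\ \min\Big\{\frac{LB}{\sqrt{KT}},\frac{LB}{T}\Big\}+\frac{LB}{\sqrt{MKT}}.\tag{1}$$

Closing this gap, and treating general graphs, raises three difficulties. (i) *Global information:* one prox query can minimize a whole sample loss, so a hard instance cannot rely on gradients being local. (ii) *Many time scales:* a graph may offer small batches quickly and larger ones later, and an optimal method must use them all. (iii) *No governing parameter:* depth and size, the two quantities in the lower bounds of [1], turn out not to determine the error.

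**Summary of Contributions:**

- We introduce the *quadratic depth* $\rho$ of a graph. On every graph with $N$ nodes, the minimax error lies between $LB/(\rho\log^{3/2}2N)$ and $LB\log(2\rho)/\rho$, up to constants.
- We improve both sides of (1) polynomially. For example, when $K=T$ and $M=T^2$, (1) gives the range $[T^{-2},T^{-1}]$, and the answer is $\tilde\Theta(T^{-3/2})$. We also settle the smooth case when there are at least logarithmically many rounds.
- We show that every connected network, even a line, is as good as all-to-all communication up to logarithms. We also obtain the rate for cloud–edge hierarchies with delay.
- We prove that, for smooth losses, two gradient queries per sample can be polynomially better than one prox query per sample.

Section I reviews related work, and Section II presents the model and `TAC`. Sections III and IV give the upper and lower bounds. The main text sketches the proofs, and the appendices give them in full.

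## I. Related Work

**Lower Bounds for Parallel Optimization.** Woodworth et al. [2] settled intermittent communication for smooth objectives and gradient estimates of bounded variance. Their estimates need not come from convex sample losses, so their bound does not cover prox queries. Novoselov et al. [3] study gradient oracles on the same graph under interpolation. With repeated access to samples, their rate contains the term $HB^2/(KT^2)$ that also appears in our smooth case. Our hard instance uses the randomly rotated chain with alternating links of [4], and randomly available links as in [2], [5]. We add links of unequal weight, which act on all scales of a graph at once, and parallel copies, which keep the bound valid when every loss is Lipschitz.

**Variance Reduction and Smoothing.** Smoothing through the prox oracle is used in [1], [4], and accelerated distributed variance reduction in [9]. Together these already suggest our upper rate for the intermittent graph, up to logarithms. `TAC` builds on accelerated stochastic approximation [11] and a nested gradient estimator as in [8]. What is new is an analysis in which the time scales contribute additively, which is what arbitrary graphs require.

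**Combining Stale and Fresh Models.** Pulling the iterate toward one snapshot is the negative momentum of [6], and a similar step appears in [7]. Lin et al. [10] linearly combine a stale global model with a fresh local one to counter delay in a cloud–edge hierarchy. `TAC` keeps one stale model for each time scale.

## II. System Model and Optimization Methodology

Throughout, $\lesssim$ hides absolute constants and $\tilde\Theta$ hides powers of $\log 2N$.

### A. Oracle Graph Model

An *oracle graph* $G$ is a directed acyclic graph with $N$ nodes. We write $u\prec v$ if $u$ is a strict ancestor of $v$, and $(u,v]=\{w:u\prec w\preceq v\}$. Each node makes one query, chosen from shared randomness and the queries and answers of its ancestors. The output may depend on all nodes.

In the *intermittent graph*, each of $M$ machines makes $K$ sequential queries in each of $T$ rounds, and everything is shared between rounds. Thus $N=MKT$.

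**Definition 1 (Quadratic Depth).** A chain $v_1\prec\dots\prec v_r$ is *quadratic* if $|(v_i,v_j]|\ge(j-i)^2$ for all $i<j$. The *quadratic depth* $\rho=\rho(G)$ is the largest number of nodes in a quadratic chain.

Clearly $1\le\rho\le1+\sqrt N$.

### B. Learning Model

The goal is to minimize $F(x)=\mathbb E_{\xi\sim\mathcal D}f(x;\xi)$ over $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$. We write $\mathrm{gap}(x)=F(x)-\min_{\mathcal X}F$.

**Assumption 1 (Loss Functions).** Every $f(\cdot;\xi)$ is convex, $L$-Lipschitz and $H$-smooth on $\mathbb R^d$. The value $H=\infty$ means that no smoothness is assumed.

A query $(x,\beta,\xi)$, with $x\in\mathcal X$ and $\beta>0$, returns $f(x;\xi)$, a subgradient at $x$, and

$$\mathrm{prox}(x,\beta,\xi)=\arg\min_y\Big\{f(y;\xi)+\frac\beta2\|y-x\|^2\Big\}.$$

Unless stated otherwise, queries are *active* [1]. Independent samples are drawn in advance, and a node may refer to any of them by index or choose a value of $\xi$ itself. In the *purely stochastic* model, each query is answered at a fresh sample.

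We denote by $\mathcal E_H(G)$ the minimax value of $\mathbb E\,\mathrm{gap}(\hat x)$ over randomized active algorithms with output $\hat x\in\mathcal X$. The worst case is taken over all dimensions and instances. Note that $\mathcal E_H\le\mathcal E_\infty$.

### C. `TAC`: Tiered Accelerated Combining

*1) Overview and Rationale.* Along a quadratic chain, a batch of about $s^2$ queries can be completed within $s$ steps, for every $s$. Accurate gradients are therefore available only at old points. `TAC` corrects each old gradient with a smaller and more recent batch. It also mixes the old points into the current iterate, which keeps the variance of the corrections small.

*2) Formalizing `TAC`.* The method runs in stages. A stage starts at a point $x_0\in\mathcal X$ and has $n$ steps. It uses surrogate losses $h(\cdot;\xi)$ that are convex, $L$-Lipschitz and $\beta$-smooth. Either $h=f$ and $\beta=H$, or $h$ is the Moreau envelope of $f$ with parameter $\beta$, whose gradient costs one prox query (Fact 1).

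**Tiers and Windows:** Fix scales $1=s_0<s_1<\dots<s_\ell=n$, with $\ell\ge1$, each dividing the next. Window $i$ of tier $l$ is $\{(i-1)s_l+1,\dots,is_l\}$. The iterates are $(x_t,z_t)$, with $x_t=z_t=x_0$ for $t\le0$.

**Stale Models:** Let $(X_{0,t},Z_{0,t})=(x_{t-1},z_{t-1})$. For $l\ge1$ and $t$ in window $i$ of tier $l$, let $(X_{l,t},Z_{l,t})$ be the average of the iterates over window $i-2$. In particular, $X_{\ell,t}=x_0$. The combiner weights are

$$\alpha_l=\frac{1/s_l}{\sum_{j=0}^{\ell}1/s_j}\in\Big[\frac1{2s_l},\frac1{s_l}\Big].$$

**Gradient Estimate:** The stage has a base batch $\mathcal B$ of $b$ fresh samples. Each window of each tier $l<\ell$ has its own batch of $s_ls_{l+1}$ fresh samples. Let $\mathcal B_{l,t}$ be the batch of the tier-$l$ window containing $t$, and let $h_{\mathcal B}$ denote the average loss over a batch. Put $P_{0,t}=y_t$, the point defined in Algorithm 1, and $P_{l,t}=X_{l,t}$ for $l\ge1$. Then

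$$g_t=\nabla h_{\mathcal B}(x_0)+\sum_{l=0}^{\ell-1}\Big[\nabla h_{\mathcal B_{l,t}}(P_{l,t})-\nabla h_{\mathcal B_{l,t}}(P_{l+1,t})\Big].\tag{2}$$

> **Algorithm 1: One stage of `TAC`.**
> Set $\theta=16(\ell+1)/n$ and $\eta=1/(64\beta\theta)$. If $\theta>1/2$, return $x_0$. Otherwise, for $t=1,\dots,n$:
>
> 1. Combine $\bar x_t=\sum_l\alpha_lX_{l,t}$ and $\bar z_t=\sum_l\alpha_lZ_{l,t}$.
> 2. Set $y_t=(1-\theta)\bar x_t+\theta\bar z_t$ and compute $g_t$ by (2).
> 3. Set $z_t=\Pi_{\mathcal X}(\bar z_t-\eta g_t)$ and $x_t=(1-\theta)\bar x_t+\theta z_t$.
>
> Return $x^+=\frac1n\sum_{t=1}^nx_t$.

**Timing:** Let $1\le l<\ell$. On window $i$ of tier $l$, the points $P_{l,t}$ and $P_{l+1,t}$ are constant and depend only on the iterates up to time $(i-2)s_l$. The batch for window $i$ can therefore be evaluated during window $i-1$. For $i\le2$, both points equal $x_0$ and no queries are needed. Each sample is queried at most twice.

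## III. Convergence Analysis of `TAC`

### A. Intermediate Quantities and Results

Let $\Phi=\mathbb E\,h(\cdot;\xi)$, let $x^*$ minimize $\Phi$ over $\mathcal X$, and put $\delta(x)=\Phi(x)-\Phi(x^*)$. We use the potential

$$\Psi(x,z)=(1-\theta)\delta(x)+32\beta\theta^2\|z-x^*\|^2 .$$

**Lemma 1 (One-Step Behavior).** If $\theta\le1/2$, then for $1\le t\le n$,

$$\theta\,\mathbb E\delta(x_t)+\mathbb E\Psi(x_t,z_t)\le\sum_{l=0}^{\ell}\alpha_l\,\mathbb E\Psi(X_{l,t},Z_{l,t})+\frac{2\theta LB}{\sqrt b}.$$

Only the base batch leaves a noise term. The combiner absorbs the noise of all the other batches.

**Proposition 1 (Contraction over a Stage).** If $\theta\le1/2$, then

$$\mathbb E\delta(x^+)\le\frac{\delta(x_0)}8+16\beta\theta^2B^2+\frac{2LB}{\sqrt b}.\tag{3}$$

If $h$ is the Moreau envelope with $\beta=L/(4\theta B)$ and $b=n^2$, then for every $\theta$,

$$\mathbb E\,\mathrm{gap}(x^+)\le\frac{\mathrm{gap}(x_0)}8+\frac{112(\ell+1)LB}n.\tag{4}$$

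*Sketch of Proof:* We sum Lemma 1 over $t$. Tier $l$ has weight about $1/s_l$ and lag about $s_l$, so it contributes a constant multiple of the initial potential. See Appendix D. ∎

### B. General Convergence Behavior of `TAC`

**Theorem 1 (Upper Bounds).**

(a) For every oracle graph, $\mathcal E_\infty(G)\lesssim LB\log(2\rho)/\rho$.

(b) For the intermittent graph,
$$\mathcal E_\infty\lesssim\frac{LB}{T\sqrt K}+\frac{LB}{\sqrt{MKT}}.$$

(c) For the intermittent graph, let $S=\lceil\log_22N\rceil$. If $T\ge500S$, then
$$\mathcal E_H\lesssim\frac{HB^2S^2}{KT^2}+\frac{LB\sqrt S}{\sqrt{MKT}}.$$

*Sketch of Proof:* For (a), we use dyadic scales, pack the batches into the intervals of a quadratic chain, and double the stage length. The intermittent graph needs only three scales, so (b) has no logarithm. See Appendix A. ∎

## IV. Lower Bounds

### A. Intermediate Quantities and Results

We first reduce the lower bound to a percolation question about $G$.

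**Definition 2 (Blocking Weights).** Let $w_1,\dots,w_n\ge1$. Consider events $E_{v,j}$, indexed by nodes $v$ and $j\le n$, such that

$$\Pr\Big(\bigcap_{j\in J}E_{v_j,j}\Big)\le\prod_{j\in J}w_j^{-2}\quad\text{for all }J\subseteq\{1,\dots,n\}\text{ and all nodes }(v_j)_{j\in J}.\tag{5}$$

A chain $v_1\prec\dots\prec v_n$ is *lucky* if every $E_{v_j,j}$ occurs. The weights *block* $G$ if, for every such family of events, a lucky chain exists with probability at most $1/8$.

**Proposition 2 (Hardness from Blocking).** If weights with sum $W$ block $G$, then for every $H\in(0,\infty]$,

$$\mathcal E_H(G)\ge\frac1{2304}\min\Big\{\frac{LB}W,\frac{HB^2}{W^2}\Big\}.$$

*Sketch of Proof:* Each loss measures the distance to a set defined by randomly chosen links of a hidden chain. Link $j$ is present with probability $1/(2w_j^2)$. Discovering all the links requires a lucky chain of nodes. See Appendix E. ∎

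### B. Optimality of `TAC`

**Theorem 2 (Lower Bounds).**

(a) For every oracle graph, $\mathcal E_\infty(G)\gtrsim LB/(\rho\log^{3/2}2N)$.

(b) For the intermittent graph and every $H\in(0,\infty]$,
$$\mathcal E_H\gtrsim\min\Big\{\frac{LB}{T\sqrt{K\log2M}},\ \frac{HB^2}{KT^2\log2M}\Big\}+\frac{LB}{\sqrt{MKT}}.$$

*Sketch of Proof:* For (a), let $w_j$ be the largest power of two dividing $j$. A small interval of $G$ is unlikely to contain many rare links, so a long lucky chain would contain a quadratic chain with more than $\rho$ nodes. Equal weights give (b). See Appendix B. ∎

Some dependence on $N$ in (a) is unavoidable. Take $D$ complete $D$-ary trees with $D$ levels, with edges directed toward the roots. Every interval is a path, so $\rho\le1+\sqrt D$. By recomputing queries, this graph simulates the intermittent graph with $K=1$ and $M=T=D$, whose error is $O(LB/D)$. Hence the factor $\log^{3/2}2N$ cannot be reduced below the order $\sqrt{\log N/\log\log N}$.

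**Corollary 1 (Networks and Hierarchies).**

(a) Let $M$ machines form any connected undirected network. In each of $T$ rounds, every machine makes $K$ queries and then sends all it knows to its neighbors. Then
$$\mathcal E_\infty=\tilde\Theta\Big(\frac{LB}{T\sqrt K}+\frac{LB}{\sqrt{MKT}}\Big).$$

(b) Let $M$ devices, in subnets of size $M_e$, make $D$ queries each. Each subnet shares its information every $K_e$ steps. Every $\tau$ steps all devices upload, and the uploads reach everyone $\Delta$ steps later. If $K_e$ divides $\tau$ and $\Delta$, and $\tau+\Delta\le D$, then
$$\mathcal E_\infty=\tilde\Theta\bigg(LB\Big[\frac{\sqrt{K_e}}D+\frac1D\sqrt{\frac{\tau+\Delta}{M_e}}+\frac1{\sqrt{MD}}\Big]\bigg).$$

The rate in (a) does not depend on the diameter of the network. In (b), edge aggregation divides the effective cloud delay by the size of a subnet. As elsewhere, all machines sample from one distribution and message sizes are unrestricted.

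### C. The Need for Repeated Queries

**Theorem 3 (Separation).** Let $H\ge L/B$. On the intermittent graph, for every $M$, every purely stochastic algorithm with a prox oracle has worst-case error $\gtrsim LB/(T^2\sqrt K)$.

*Sketch of Proof:* Each answer is a weak useful direction plus a new orthogonal direction of unit length. Within one round, no machine can isolate the useful part. See Appendix C. ∎

Take $H=L/B$, $M=K$ and $T=\lceil2000\log_2K\rceil$, with $K$ large. The algorithm of Theorem 1(c) then has error $O(LB/K)$, using only gradients and at most two queries per sample. Every purely stochastic algorithm has error $\Omega(LB/(\sqrt K\log^2K))$. This answers the question on active queries in [1, Sec. 5].

## V. Conclusion and Future Work

Quadratic depth determines the minimax error of non-smooth optimization with active prox queries on every oracle graph, up to logarithmic factors. We have not determined the exact logarithms, or the smooth rate on general graphs and with very few rounds. The non-smooth rate with purely stochastic queries also remains open. Theorem 2 applies to that model, but `TAC` does not.

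## Appendix A: Proof of Theorem 1

**Part (a).** Fix a quadratic chain $v_1\prec\dots\prec v_\rho$. We show that a stage with $n=2^j$, $s_l=2^l$ and $b=n^2$ fits between $v_a$ and $v_{a+4n}$.

Evaluate the base batch in $(v_a,v_{a+n}]$, which has at least $n^2$ nodes. Put $u_t=v_{a+n+3t}$. To a window $\{t+1,\dots,t+s\}$ associate the interval $(u_t,u_{t+s}]$, which has at least $9s^2$ nodes. Disjoint windows have disjoint intervals.

A tier-0 window hosts its own batch. A window of a higher tier hosts the batch of the next window of that tier. In both cases, a window of length $s$ needs at most $4s^2$ nodes. Allocate nodes in increasing order of tier. When a window of length $s$ is reached, smaller windows have used at most
$$\sum_{l:\,s_l<s}\frac{s}{s_l}\,4s_l^2<4s^2$$
nodes of its interval, so enough remain. By the timing property of Section II-C and induction on $t$, the iterates up to time $t$ are determined by the answers at nodes $\preceq u_t$. Every node can therefore form its query.

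Starting from $0$, run stages $j=1,\dots,J$, where $J\ge0$ is maximal subject to $4(2^{J+1}-2)\le\rho-1$. Then $\rho/16<2^J\le\rho$. By (4), the final error is at most

$$8^{-J}LB+\sum_{j=1}^J8^{j-J}\,\frac{112(j+1)LB}{2^j}\lesssim\frac{(J+1)LB}{2^J}.$$

**Part (b).** First suppose that $T\le M$. Let $k=\lfloor\sqrt K\rfloor$. For $2\le p\le M$, a stage with scales $1,k,kp$ and base batch size $b\le pKM$ fits into $5p$ rounds, as follows.

- The base batch takes $p$ rounds.
- In each of the $p$ windows of length $k$, all machines spend two rounds on a tier-1 batch, which needs $2k^2p\le2KM$ queries.
- Machine 1 then spends two rounds on the $k$ steps of that window, which need $2k^2\le2K$ queries.

If $k=1$, use the scales $1,p$. Each step then needs $2p\le2M$ parallel queries and takes two rounds.

In the first round, run averaged projected SGD on one machine, which has error at most $LB/\sqrt K$. Then run stages with $p=2,4,\dots,2^J$ and $b=(kp)^2$, where $J\ge0$ is maximal subject to $1+5(2^{J+1}-2)\le T$. We have $2^J>T/20$ and $\ell\le2$. By (4), the error is at most

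$$\frac{8^{-J}LB}{\sqrt K}+\sum_{j=1}^J8^{j-J}\,\frac{336LB}{k2^j}\lesssim\frac{LB}{T\sqrt K}.$$

If $T>M$, merge groups of $r=\lceil T/M\rceil$ rounds. This gives $T'=\lfloor T/r\rfloor\le M$ rounds with $K'=rK$ queries each, and $T'\sqrt{K'}\gtrsim\sqrt{MKT}$.

**Part (c).** If $T>M$, the claim follows from (b). Otherwise, run $S$ stages as above with $h=f$, $p=\lfloor T/(5S)\rfloor\ge100$ and $b=pKM$. Then $\theta\le48/(kp)\le1/2$. By (3), the error is at most
$$8^{-S}LB+\frac87\Big(16H\theta^2B^2+\frac{2LB}{\sqrt b}\Big).$$
The claim follows since $\theta\lesssim S/(T\sqrt K)$ and $b\gtrsim N/S$. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** Let $\Lambda=\lceil\log_2(8N^4)\rceil$, $r=\lceil5\sqrt\Lambda\rceil$ and $n=r\rho+1$. Let $w_j$ be the largest power of two dividing $j$. Then
$$W\le n(1+\log_2n)\lesssim\rho\log^{3/2}2N.$$
By Proposition 2, it suffices to show that these weights block $G$. We may assume $n\le N$, since otherwise $G$ has no chain of $n$ nodes.

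Fix indices $i<j$, put $s=j-i$, and fix nodes $u\prec v$ with $b=|(u,v]|<s^2/(25\Lambda)$. We bound the probability that some lucky chain has $v_i=u$ and $v_j=v$. Such a chain requires $b\ge s$, and hence $s>25\Lambda$.

Choose $2^l\in(s/(2\Lambda),s/\Lambda]$, and fix $\Lambda$ multiples of $2^l$ in $\{i+1,\dots,j\}$. The chain nodes with these indices form a $\Lambda$-element subset of $(u,v]$, and the subset determines which node has which index. By (5), the probability is at most

$$\binom b\Lambda4^{-l\Lambda}\le\Big(\frac{eb}\Lambda\cdot\frac{4\Lambda^2}{s^2}\Big)^\Lambda\le\Big(\frac{4e}{25}\Big)^\Lambda\le2^{-\Lambda}.$$

There are at most $N^4$ choices of $(i,j,u,v)$. So with probability at least $7/8$, every lucky chain satisfies $|(v_i,v_j]|\ge(j-i)^2/(25\Lambda)$ for all $i<j$. For such a chain, $v_1,v_{1+r},\dots,v_{1+\rho r}$ would be a quadratic chain with $\rho+1$ nodes. Hence no lucky chain exists on this event.

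**Theorem 2(b).** Let $\Lambda=\lceil\log_28M\rceil$. If $\Lambda>K$, take $n=KT+1$ and $w_j=1$. There is no chain of $n$ nodes, and $W\le2T\sqrt{K\Lambda}$.

If $\Lambda\le K$, take $n=T\Lambda$ and $w_j=\sqrt{6K/\Lambda}$, so that $W=T\sqrt{6K\Lambda}$. A chain uses at most one machine in each round. The probability of a lucky chain is therefore at most
$$M^T\binom{KT}n\Big(\frac\Lambda{6K}\Big)^n\le M^T(e/6)^{T\Lambda}\le\frac18.$$

In both cases, Proposition 2 gives the first term. The second is the classical statistical bound $\mathcal E_H(G)\gtrsim LB/\sqrt N$, which holds for every $H$ and for active prox queries [1, Theorem 2]. ∎

**Corollary 1.** Suppose a path $v_1,\dots,v_D$ satisfies $|(v_i,v_j]|\ge(j-i)^2/\sigma^2$ for all $i<j$. Taking every $\lceil\sigma\rceil$-th node shows that $\rho\ge D/\lceil\sigma\rceil$. We apply this to the queries of one machine. Let $V(s)$ be the smallest size of an interval between two of its queries that are $s$ steps apart. Always $V(s)\ge s$.

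(a) If $s\ge8K$, then $R\ge3s/(4K)$ full rounds lie strictly between the two queries. At least $\min\{M,R/4\}$ machines are within network distance $R/4$, and each has at least $R/2$ rounds inside the interval. Thus $V(s)\gtrsim s\min\{M,s/K\}$, and we may take $\sigma\lesssim\sqrt K+\sqrt{KT/M}$ with $D=KT$. Theorem 1(a) gives the upper bound. Theorem 2(b) gives the lower bound, because the intermittent graph can simulate any network.

(b) We have $V(s)\ge M_es/2$ for $s\ge4K_e$, and $V(s)\ge Ms/2$ for $s\ge4(\tau+\Delta)$. We may therefore take
$$\sigma\lesssim\sqrt{K_e}+\sqrt{(\tau+\Delta)/M_e}+\sqrt{D/M}.$$

For the converse, cut time into periods such that every interval with both endpoints in one period has at most $b$ nodes. A quadratic chain then has at most $1+\sqrt b$ nodes in each period. Periods of length $K_e$ allow $b=K_e$. Periods of length $\max\{\tau,\Delta\}$ allow $b=M_e\max\{\tau,\Delta\}$, because no information produced in such a period reaches another subnet before the period ends. A single period allows $b=MD$. These three bounds on $\rho$ match the lower bound above, and Theorems 1(a) and 2(a) apply. ∎

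## Appendix C: Proof of Theorem 3

Rescale so that $B=1$. It suffices to treat $H=L$. Put $n=T+1$, $\gamma=n^{-3/2}/4$ and $\varepsilon=\gamma/(16\sqrt K)$. Let $\xi$ be uniform on $\{n+1,\dots,n+R\}$, and define

$$C_\xi=\{x:\ x_\xi+\varepsilon x_j\ge3-j\varepsilon\gamma\ \text{ for }j=1,\dots,n\}.$$

The losses are $\psi(\mathrm{dist}(U^\top x,C_\xi))$, where $\psi$ is as in Fact 2 and $U$ is a uniformly random orthogonal matrix. We write all points in the hidden coordinates $U^\top x$. We take $R$ large and then $d$ large.

**Gap.** On the unit ball, $1\le\mathrm{dist}(x,C_\xi)\le5$, so $\psi$ is linear with slope $L$ there. The point $n^{-1/2}\sum_{j\le n}e_j$ is at distance at most $3-\varepsilon/\sqrt n$ from every $C_\xi$. If $\|x\|\le1$ and $x_n\le\gamma$, the $n$-th constraint gives

$$\mathbb E_\xi\,\mathrm{dist}(x,C_\xi)\ge\frac{3-(n+1)\varepsilon\gamma-R^{-1/2}}{\sqrt{1+\varepsilon^2}}\ge3-\frac{3\varepsilon}{8\sqrt n}-R^{-1/2}-\frac32\varepsilon^2 .$$

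For large $R$, any such $x$ has $\mathrm{gap}(x)\ge L\varepsilon/(2\sqrt n)=L/(128n^2\sqrt K)$.

**Answers.** The projection of $x$ onto $C_\xi$ is $y=x+\sum_j\lambda_j(e_\xi+\varepsilon e_j)$, where $\lambda_j\ge0$ and $0<\sum_j\lambda_j\le5$. By Fact 2, an answer is determined by the query, one scalar, and the image under $U$ of a direction $a=e_\xi+\varepsilon\pi$. Here $\pi\propto\lambda$ is a probability vector.

Call a query in round $r$ *good* if $|x_j|\le\gamma/4$ for $r\le j\le n$. For a good query, $\pi$ is supported on $\{1,\dots,r\}$. Indeed, if $\lambda_j>0$ for some $j>r$, then constraint $j$ is tight, and constraint $r$ forces $y_r-y_j\ge\gamma$. But $y_r-y_j\le\gamma/2+5\varepsilon<\gamma$.

**All Queries Are Good.** Treat the output as a query in round $n$. Fix a query in round $r$, and expose its ancestors in topological order. Let $\mathcal S$ be the span of the queries and directions exposed so far.

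Condition on this history in both coordinate systems. Then $U$ is uniform among the orthogonal maps that agree with the history on $\mathcal S$. The next query is therefore a vector of $\mathcal S$ plus a multiple of a uniform unit vector in $\mathcal S^\perp$. That unit vector can be generated by projecting and normalizing a fresh $\zeta\sim\mathcal N(0,I/d)$. By induction, the fixed query has the form
$$x=\sum_tc_ta_t+\sum_ic_i'\zeta_i,$$
where the $a_t$ are the directions of its ancestors and there are at most $N+1$ independent vectors $\zeta_i$.

As $d\to\infty$, the following hold with probability at least $1-N^2/R-o(1)$:

- the samples of the ancestors are distinct;
- the Gram matrix of the $\zeta_i$ is $I+o(1)$;
- the first $n+R$ coordinates of each $\zeta_i$ are $o(1)$.

On this event, the Gram matrix of all the $a_t$ and $\zeta_i$ is at least $I/2$. Since $\|x\|\le1$, we get $\|c\|^2+\|c'\|^2\le2$.

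Suppose all ancestors are good, and let $r\le j\le n$. Only ancestors in round $r$ can have directions with a nonzero $j$-th coordinate, and there are at most $K$ of them. Thus $|x_j|\le\sqrt2\,\varepsilon\sqrt K+o(1)\le\gamma/4$.

A union bound over the $N+1$ queries shows that all are good with probability at least $1/2$. The output then satisfies $x_n\le\gamma$, and averaging over $U$ proves the theorem. ∎

## Appendix D: Proof of Proposition 1

Write $\Psi_t=\Psi(x_t,z_t)$. The function $\Psi$ is convex and nonnegative on $\mathcal X^2$. In each tier $l\ge1$, the first two windows use the initial point, and each later window uses the average over a different earlier window. Jensen's inequality gives

$$\sum_{t=1}^n\Psi(X_{l,t},Z_{l,t})\le2s_l\Psi_0+\sum_{t=1}^n\Psi_t .$$

The same bound is immediate for $l=0$. Summing Lemma 1 and using $\alpha_ls_l\le1$, we obtain

$$\theta\sum_{t=1}^n\mathbb E\delta(x_t)\le2(\ell+1)\Psi_0+\frac{2n\theta LB}{\sqrt b}.$$

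Divide by $n\theta=16(\ell+1)$. The convexity of $\delta$ and the bound $\Psi_0\le\delta(x_0)+128\beta\theta^2B^2$ give (3).

If $\theta>1/2$, then (4) follows from $\mathrm{gap}(x_0)\le2LB\le7\theta LB$. Otherwise, Fact 1 gives $|\delta-\mathrm{gap}|\le L^2/(2\beta)=2\theta LB$, and (3) yields

$$\mathbb E\,\mathrm{gap}(x^+)\le\frac{\mathrm{gap}(x_0)}8+\Big(\frac14+4+2\Big)\theta LB+\frac{2LB}n\le\frac{\mathrm{gap}(x_0)}8+7\theta LB.$$

This is (4). ∎

## Appendix E: Proof of Proposition 2

Rescale so that $B=1$.

**The Instance.** Put $m=\lceil32W^2\rceil$, $\gamma=1/(4n)$ and $\mu_j=w_j+w_{j+1}$, with $w_{n+1}=0$. For copies $c\le m$ and positions $j\le n$, draw a uniformly random orthonormal family $q_{c,j}\in\mathbb R^d$ and independent uniform shifts $\omega_{c,j}\in\mathbb R/\mathbb Z$. Define

$$\chi_{c,0}(x)=1,\qquad\chi_{c,j}(x)=\sqrt{2mW/\mu_j}\,\langle q_{c,j},x\rangle .$$

*Link* $(c,j)$ is the constraint $\chi_{c,j-1}(x)-\chi_{c,j}(x)\le\gamma$.

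A sample $\xi$ consists of a uniform parity and independent uniform values $\xi_{c,j}\in\mathbb R/\mathbb Z$. It *contains* link $(c,j)$ if $j$ has that parity and $\xi_{c,j}-\omega_{c,j}\in[0,w_j^{-2})$. Let $C_\xi$ be the set of points in the unit ball that satisfy all the links contained in $\xi$. Set $f(x;\xi)=\psi(\mathrm{dist}(x,C_\xi))$, with $\psi$ as in Fact 2.

The point $\sum_{c,j}\sqrt{\mu_j/(2mW)}\,q_{c,j}$ has norm at most one and makes every $\chi_{c,j}$ equal to one. It lies in every $C_\xi$, so $\min_{\mathcal X}F=0$.

**Unfinished Copies Imply a Gap.** Suppose $\chi_{c,n}(x)\le1/4$ for at least $m/2$ copies. In each such copy, the link violations $(\chi_{c,j-1}(x)-\chi_{c,j}(x)-\gamma)_+$ sum to at least $1/2$. Decrease them to numbers $\nu_{c,j}\ge0$ with $\sum_j\nu_{c,j}=1/2$. In the other copies, set $\nu_{c,j}=0$.

Let $y\in C_\xi$, and let $\xi$ contain $(c,j)$. Put $q_{c,0}=0$. Since $\mu_j\ge w_j$, and $\mu_{j-1}\ge w_j$ for $j\ge2$,

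$$w_j\nu_{c,j}^2\le4mW\big(\langle q_{c,j-1},x-y\rangle^2+\langle q_{c,j},x-y\rangle^2\big).$$

Links of the same parity involve disjoint sets of vectors $q_{c,j}$. Therefore

$$\mathrm{dist}(x,C_\xi)^2\ge\frac Y{4mW},\qquad\text{where }Y=\sum_{(c,j)\text{ in }\xi}w_j\nu_{c,j}^2 .$$

By Cauchy–Schwarz, $\sum_j\nu_{c,j}^2/w_j\ge1/(4W)$ in each unfinished copy. Hence, conditionally on one of the two parities, $\mathbb EY\ge m/(16W)$.

Given that parity, $Y$ is a sum of independent terms in $[0,W/4]$, so its variance is at most $W\,\mathbb EY/4$. Chebyshev's inequality gives $\Pr(Y<\mathbb EY/2)\le16W^2/m\le1/2$. Thus $\mathrm{dist}(x,C_\xi)^2\ge1/(128W^2)$ with probability at least $1/4$, and

$$\mathrm{gap}(x)\ge\frac14\,\psi\Big(\frac1{12W}\Big)\ge\frac1{1152}\min\Big\{\frac LW,\frac H{W^2}\Big\}.\tag{6}$$

**Truncated Runs.** Fix an algorithm. The distribution $\mathcal D$ does not depend on $(q,\omega)$, so we may include all drawn samples in the algorithm's random seed.

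Let $C_\xi^{c,j}$ be defined like $C_\xi$, but with all links $(c,i)$, $i\ge j$, deleted. *Run* $(c,j)$ is the execution of the algorithm on these sets, with the same seed as the true run. It does not involve $q_{c,i}$ or $\omega_{c,i}$ for $i\ge j$.

Let $\mathcal H$ be the following event: for every $(c,j)$, each of the $N$ projections in run $(c,j)$, and the output of that run, satisfy $|\chi_{c,i}|\le\gamma/2$ for all $i\ge j$.

These points lie in the unit ball. Given the data that determine the run, $q_{c,i}$ is uniform on the sphere of a subspace of dimension at least $d-mn$. Thus $\mathbb E\chi_{c,i}^2\le2mW/(d-mn)$ at each of the points. There are at most $mn^2(N+1)$ conditions, so Markov's inequality gives $\Pr(\mathcal H)\ge3/4$ for some $d$ polynomial in $N$ and $W$.

On $\mathcal H$, the projections of run $(c,j)$ satisfy every link $(c,i)$ with $i>j$. This has the following consequence.

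> (∗) If a node queries $\xi$ in run $(c,j)$, and $\xi$ does not contain $(c,j)$, then its projection onto $C_\xi^{c,j}$ lies in $C_\xi$. That point is therefore also the projection onto every closed convex set between $C_\xi$ and $C_\xi^{c,j}$.

**Progress Requires a Lucky Chain.** Fix $c$. Let $E_{v,j}$ be the event that the sample queried by $v$ in run $(c,j)$ contains $(c,j)$.

Condition on the seed, on all the vectors $q$, and on the shifts of the other copies. Then $E_{v,j}$ is determined by $\omega_{c,1},\dots,\omega_{c,j}$. Given the first $j-1$ of these, the queried sample is fixed, so $E_{v,j}$ has probability at most $w_j^{-2}$. This proves (5), even for algorithms that choose their samples.

Let $A_j$ be the set of nodes whose query or projection differs between the true run and run $(c,j)$. Assume $\mathcal H$, and let $v$ be a minimal element of $A_j$. By Fact 2, its ancestors receive the same answers in both runs, so $v$ makes the same query $(x,\beta,\xi)$ in both. Its two projections must then differ. By (∗), $\xi$ contains $(c,j)$, so $E_{v,j}$ occurs.

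If $j\ge2$, then $v$ has a strict ancestor in $A_{j-1}$. Otherwise, $v$ would make the same query in run $(c,j-1)$ too. By parity, $\xi$ does not contain $(c,j-1)$. By (∗), the projections onto $C_\xi\subseteq C_\xi^{c,j}\subseteq C_\xi^{c,j-1}$ would all coincide, a contradiction.

Now suppose that the true output has $\chi_{c,n}(\hat x)>1/4$. It then differs from the output of run $(c,n)$, so $A_n$ is nonempty. Choose a minimal $v_n\in A_n$, then a minimal $v_{n-1}\in A_{n-1}$ with $v_{n-1}\prec v_n$, and so on. This gives a lucky chain for copy $c$.

**Conclusion.** Since the weights block $G$, each copy has a lucky chain with probability at most $1/8$. By Markov's inequality, more than half of the copies have one with probability at most $1/4$. Together with $\Pr(\mathcal H)\ge3/4$, this shows that (6) applies to $\hat x$ with probability at least $1/2$. Averaging over $(q,\omega)$ gives a fixed instance with the claimed error. ∎

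## Appendix F: Lemmas and Auxiliary Results

**Proof of Lemma 1.** Drop the index $t$ from the stale models, and define

$$D_l=\Phi(X_l)-\Phi(y_t)-\langle\nabla\Phi(y_t),X_l-y_t\rangle\ge0,\qquad Q=\sum_l\alpha_l\|z_t-Z_l\|^2 .$$

Since $x_t-y_t=\theta(z_t-\bar z_t)$ and $\|z_t-\bar z_t\|^2\le Q$, smoothness gives
$$\Phi(x_t)\le\Phi(y_t)+\langle\nabla\Phi(y_t),x_t-y_t\rangle+\frac{\beta\theta^2}2Q .$$
Substitute $x_t=(1-\theta)\sum_l\alpha_lX_l+\theta z_t$, and use $\Phi(y_t)+\langle\nabla\Phi(y_t),x^*-y_t\rangle\le\Phi(x^*)$. This yields

$$\delta(x_t)\le(1-\theta)\sum_l\alpha_l\big(\delta(X_l)-D_l\big)+\theta\langle\nabla\Phi(y_t),z_t-x^*\rangle+\frac{\beta\theta^2}2Q.\tag{7}$$

The optimality condition of the projection, with $\theta/(2\eta)=32\beta\theta^2$, gives

$$\theta\langle g_t,z_t-x^*\rangle\le\frac\theta\eta\langle\bar z_t-z_t,z_t-x^*\rangle=32\beta\theta^2\Big(\sum_l\alpha_l\|Z_l-x^*\|^2-\|z_t-x^*\|^2-Q\Big).\tag{8}$$

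Replacing every batch average in (2) by $\Phi$ makes the sum telescope to $\nabla\Phi(y_t)$. Hence $\nabla\Phi(y_t)-g_t=\sum_{l=0}^\ell e_l$, where $e_\ell$ is the sampling error of the base batch and $e_l$, for $l<\ell$, is that of tier $l$. The base batch satisfies
$$\mathbb E\langle e_\ell,z_t-x^*\rangle\le2LB/\sqrt b .$$

For $l<\ell$, the timing property shows that $\mathcal B_{l,t}$ is independent of $(P_{l,t},P_{l+1,t},Z_l)$. Thus $\mathbb E\langle e_l,Z_l-x^*\rangle=0$, and Young's inequality gives

$$\theta\,\mathbb E\langle e_l,z_t-x^*\rangle\le16\beta\theta^2\alpha_l\,\mathbb E\|z_t-Z_l\|^2+\frac{\mathbb E\|e_l\|^2}{64\beta\alpha_l}.\tag{9}$$

Comparing both gradients with $\nabla h(y_t;\xi)$ and applying Fact 1, we get
$$\mathbb E_\xi\|\nabla h(P_{l,t};\xi)-\nabla h(P_{l+1,t};\xi)\|^2\le4\beta(D_l+D_{l+1}).$$
This inequality is deterministic, so it holds even though $y_t$ may depend on the batch. The batch has $s_ls_{l+1}\ge1/(4\alpha_l\alpha_{l+1})$ samples. Therefore

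$$\sum_{l<\ell}\frac{\mathbb E\|e_l\|^2}{64\beta\alpha_l}\le\frac14\sum_{l<\ell}\alpha_{l+1}\,\mathbb E(D_l+D_{l+1})\le\frac12\sum_l\alpha_l\,\mathbb ED_l.\tag{10}$$

Combine (7)–(10). The terms $D_l$ can be dropped because $1-\theta\ge1/2$. The coefficient of $\mathbb EQ$ is at most $(\frac12-32+16)\beta\theta^2<0$. What remains is the stated inequality. ∎

**Fact 1 (Standard; see [12, Chs. 5, 6 and 10]).** If $h$ is convex and $\beta$-smooth on $\mathbb R^d$, then
$$\|\nabla h(x)-\nabla h(y)\|^2\le2\beta\big(h(x)-h(y)-\langle\nabla h(y),x-y\rangle\big).$$
If $f$ is convex and $L$-Lipschitz, its Moreau envelope $h(x)=\min_y\{f(y)+\frac\beta2\|y-x\|^2\}$ is convex, $L$-Lipschitz and $\beta$-smooth. It satisfies $f-L^2/(2\beta)\le h\le f$. Its gradient is $\beta(x-y)$, where $y$ is the minimizer.

**Fact 2 (Distance Losses).** Let $\psi(r)=Hr^2/2$ for $r\le L/H$, and $\psi(r)=Lr-L^2/(2H)$ otherwise. For $H=\infty$, let $\psi(r)=Lr$. Then $\psi(r)\ge\frac12\min\{Lr,Hr^2\}$. For a nonempty closed convex set $C$, the function $\psi(\mathrm{dist}(\cdot,C))$ satisfies Assumption 1. With the subgradient $0$ chosen on $C$, its oracle answer is determined by $x$, $\beta$ and $\Pi_Cx$.

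*Proof.* The bound on $\psi$ is immediate. Given any $y$, consider the point of the segment $[x,\Pi_Cx]$ at distance $\min\{\|y-x\|,\mathrm{dist}(x,C)\}$ from $x$. It is no farther than $y$ from either $x$ or $C$. The prox point therefore lies on this segment, at a position determined by $\beta$ and $\mathrm{dist}(x,C)$.

For finite $H$, the same reduction shows that $\psi(\mathrm{dist}(\cdot,C))$ is the Moreau envelope of $L\,\mathrm{dist}(\cdot,C)$ with parameter $H$, so Fact 1 applies. Finally, outside $C$ the gradient is $\psi'(r)(x-\Pi_Cx)/r$, where $r=\|x-\Pi_Cx\|$. ∎
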